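# Locating Effects with a Tree Grown from the Same Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst who wants to know where a program worked divides the blocks of an experiment into groups, looks at the results, and divides the promising groups again. The data thus choose her hypotheses from exponentially many. We show when she needs to pay only for the groups she creates.

Suppose that blocks are independent and that groups are split but never merged. For a group still under study, she sees only a sum of $d$-dimensional block summaries, each sub-Gaussian under the null and perturbed once by normal noise of relative size $\varepsilon\le1$. To each of her $K$ final groups she may then apply any test that would have had level $a\le1/2$ if planned in advance, using all of the group's data and no noise. For every pattern of effects, the family-wise error rate (FWER) is at most
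$$C_d\;\mathbb E[K]\;a\,\{\varepsilon^{-2}\log(1/a)\}^{d/2+1}.$$
Neither the number of blocks nor the depth of the tree enters. For small $a$, only the constant $C_d$ can be improved. We also give an adjusted randomization $p$-value that obeys the plain Bonferroni inequality after such a search. For tests based on the displayed scalar sums, we obtain a pruning rule that needs no power estimates and no conditional-validity assumption.

## 1. Where do effects occur when no one drew the tree in advance?

Picture a tutoring program randomized within each of several hundred schools. The evaluator compares urban with rural schools and sees a larger urban estimate. She divides the urban schools by size, and then divides the small ones by teacher turnover. After a few dozen looks she has a list of groups, some with small $p$-values. What can she tell the policy maker? A Bonferroni correction for the groups she saw seems too weak, because other data would have led her to other groups (Gelman and Loken 2014). A correction for every group she might have seen leaves almost no power.

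Bowers, Kim and Chen (2026) propose that a top-down search should pay only for the tests it reaches. Their *error load*, evaluated at the true rejection probabilities, is the expected number of tests below the root. Their bounds need a tree fixed by design, upper bounds on power, and *conditional validity*: a null test must keep its level given that the search reached it. Their correction notice leaves that condition open, since each parent's statistic contains its children's data. The notice also withdraws the theorem that let significance levels adapt to pruning. They list trees constructed from the data as future work.

This paper proves their principle, up to a logarithmic factor, for searches steered by lightly perturbed group sums. The analyst may invent the tree as she goes and need not describe how she decides.

We make three contributions. First, we bound the FWER of arbitrary valid tests chosen after the search and run on the unperturbed data (Theorem 1). We also give a computable adjustment for which plain Bonferroni holds (Theorem 2). Second, we cover tests of the displayed sums made during the search, and for those tests we replace the withdrawn pruning theorem (Theorem 3). Third, we show that the logarithmic factors in Theorems 1 and 3 have exactly the right order (Theorem 4).

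Four lines of research come closest.

*Hierarchical testing* fixes the tree and divides $\alpha$ among its nodes, including nodes never reached (Meinshausen 2008; Goeman and Finos 2012). Recent screening procedures adapt to the selected hypotheses but assume conditional validity (Yu and Guo 2026). Simultaneous bounds cover a whole prespecified class of models or trees and pay for its size (Berk et al. 2013; Wager and Walther 2015).

*Selective inference* recomputes the null distribution for a stated algorithm (Fithian, Sun and Taylor 2014). Versions exist for regression trees with normal outcomes (Neufeld, Gao and Witten 2022; Bakshi et al. 2024).

*Sample splitting and data fission* permit any search but remove from the test the information used in searching (Rasines and Young 2023; Leiner et al. 2025). We borrow their added noise. With normal summaries and noise of our size, fission leaves the test a fraction $\varepsilon^2/(1+\varepsilon^2)$ of the information. Chiseling (Cheng, Spector and Janson 2025) shrinks one subgroup using data from outside it. We borrow its idea of inspecting discarded data freely, and we also allow branching and looks at the groups under study.

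*Adaptive data analysis* allows arbitrary tests after arbitrary searches. It multiplies $p$-values by the exponential of the information released (Dwork et al. 2015; Rogers et al. 2016), a factor that would here be exponential in $K$. For unrestricted Gaussian queries, standard errors must inflate by a power of the number of queries (Wang, Lei and Fienberg 2016).

To our knowledge, Theorem 1 is the first correction linear in $K$ that allows arbitrary nested splits and arbitrary tests on the full data.

Section 2 describes the search and Section 3 states the results. Section 4 gives a numerical example, and Sections 5 and 6 discuss limitations and implications. The Supplement contains the proofs.

## 2. Growing a Tree from the Data

There are $n$ blocks. Block $b$ has data $D_b$, consisting of its assignments and outcomes. A block is *null* if treatment affects none of its units, and a group is null if all its blocks are. Potential outcomes and covariates are fixed.

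Before the search, choose a summary $T_b=T_b(D_b)\in\mathbb R^d$ and a scale $\sigma_b>0$ for each block. With $d=1$, the summary might be a rank sum or a difference in means. With $d>1$, it might be an effect estimate multiplied by a vector of covariates. The group sum then lets the analyst regress effects on covariates within a group before deciding how to split it.

**Condition 1 (Independent blocks).** The $D_b$ are independent. For each null block and every $\theta\in\mathbb R^d$,
$$\mathbb E\exp\langle\theta,T_b-\mathbb ET_b\rangle\le\exp(\sigma_b^2|\theta|^2/2).$$

Separate randomization within blocks supplies the independence. A randomization distribution has finite support, so a suitable $\sigma_b$ always exists. No tail condition is placed on affected blocks.

Fix $\varepsilon>0$ and draw, once, vectors $G_b\sim N(0,I_d)$ independent of each other and of the data. We call them the *jitter*. For a group $A$, write
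$$T(A)=\sum_{b\in A}T_b,\qquad s(A)^2=\sum_{b\in A}\sigma_b^2,\qquad Y(A)=T(A)+\varepsilon\sum_{b\in A}\sigma_bG_b .$$
We call $Y(A)$ the *display* of $A$.

**Condition 2 (Nested search).** The search starts with one open group containing all blocks, whose display is shown. Each move does one of three things to an open group.

- *Split* it into $k\ge2$ nonempty open groups, and show their displays.
- *Order a test* of it. The result is withheld until the search ends.
- *Close* it. Its raw data may then be inspected, but it takes part in no further move.

Each move may depend in any measurable way on covariates, independent randomness, earlier displays, and the data of closed groups. We call this information the *history*.

**Condition 3 (Valid tests).** A test ordered for $A$ is a function of $(D_b)_{b\in A}$, chosen measurably from the history. For each fixed choice of group and test, it rejects with probability at most $a$ when $A$ is null.

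Condition 3 asks only for the validity the test would have had if preregistered. The test need not be related to $T_b$.

Let $K$ be the number of groups in the final partition. Let $L$ be a fixed bound on the number of ordered tests involving any one block. Testing each final group gives $L=1$. Testing every node of a three-level tree gives $L=3$.

**Remark 1 (Why jitter, and why nesting).** Without jitter, one split can defeat any correction based on $K$. Take null matched pairs with differences $T_b=\pm(1+2^{-b})$. Their total identifies every sign, so the analyst can isolate the positive pairs. Their sign test has a $p$-value exponentially small in $n$.

Without nesting, jitter does not suffice. Display $K$ single null blocks with standard normal summaries, and pool those with positive displays. By the law of large numbers the pooled $z$-statistic is about $\sqrt{K/\{\pi(1+\varepsilon^2)\}}$, so its $p$-value is exponentially small in $K$.

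## 3. Strong Control of the FWER

### 3.1 Any valid test after the search

For $0<a\le1$, define
$$\Gamma(a)=a\,(e/d)^{d/2}\Big[(1+\varepsilon^{-2})\{2\log(1/a)+d+2\}\Big]^{d/2+1}.\tag{1}$$

**Theorem 1 (Paying for the groups created).** Under Conditions 1–3, for every pattern of effects, the number $V$ of false rejections satisfies
$$\mathrm{FWER}\le\mathbb E[V]\le L\,\Gamma(a)\,\mathbb E[K].$$

An analyst can therefore preregister a cap $K\le N$ in place of a list of hypotheses, and choose $a$ with $LN\Gamma(a)=\alpha$. For fixed $\alpha$, $d$ and $L$, this gives $\log(1/a)\sim\log N$ whenever $\log(1+\varepsilon^{-2})=o(\log N)$. The normal critical value is then asymptotically Bonferroni's, even as the jitter vanishes.

The proof uses only the probability of the error event for a fixed group, so it also covers estimation.

**Corollary 1 (Simultaneous intervals).** Suppose the tail bound in Condition 1 holds for every block. In a nested search, let the analyst order confidence intervals in place of tests, for example for group average effects. If each would have had coverage at least $1-a$ when preregistered, then all cover with probability at least $1-L\Gamma(a)\mathbb E[K]$.

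**Intuition.** How can slight noise protect a test that does not use it? The proof rests on one function. Put $g(t)=e^{(t-d)/2}(d/t)^{d/2}$ and
$$\Psi(t)=\int_d^t(t-u)\frac{g(u)}{2u}\,du\quad(t\ge d),\qquad\Psi(t)=0\quad(0\le t<d).\tag{2}$$
Apply $\Psi$ to the squared length of each group's standardized jitter and add over groups. Each additional group raises the expected total by at most one, however it was chosen.

Now $\Psi(t)e^{-t/2}$ decays only polynomially. If a display is very improbable under the null, then the conditional mean of $\Psi$ given that display is very large, even when the data produced the surprise. So the search cannot find many improbable displays. A display that is not improbable cannot greatly raise the conditional probability of any event in the raw data.

### 3.2 An adjusted $p$-value that obeys plain Bonferroni

Formula (1) guards against the worst distribution and the worst test. Under the sharp null the randomization distribution is known, and we can use it directly.

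For a group $A$, let $S$ be a test statistic chosen from the history. Hold the display $Y(A)$ at its observed value. Re-randomize the blocks of $A$ under the null to obtain $S^*$ and $T^*$, and put
$$X^*=\frac{|Y(A)-T^*|^2}{\varepsilon^2s(A)^2},\qquad q(A)=\frac{\mathbb E^*\big[\mathbf 1\{S^*\ge S\}\,e^{-X^*/2}\big]}{\mathbb E^*\big[\Psi(X^*)\,e^{-X^*/2}\big]} .\tag{3}$$
Set $q(A)=\infty$ if the denominator vanishes.

**Theorem 2 (Adjusted randomization $p$-values).** Suppose the blocks are independent, Condition 2 holds, and each ordered test rejects when $q(A)\le a$. Then $\mathrm{FWER}\le L\,a\,\mathbb E[K]$. No tail bound is needed.

The ratio (3) is a conditional $p$-value divided by a weight. Weights whose sum is controlled only in expectation appear in Ignatiadis, Wang and Ramdas (2024). What is new here is a weight that stays valid when the groups themselves come from the search.

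### 3.3 Testing during the search, with pruning

In tree-gated testing, each result decides whether the search continues. To allow this, take $d=1$ and test every displayed group by its display. Let $F_A$ be the null distribution function of $Y(A)$ for a fixed $A$, and let
$$p(A)=2\min\{F_A(Y(A)),\,1-F_A(Y(A))\}.$$
With rank sums as summaries, this is a jittered stratified Wilcoxon test.

The root receives a level $a_0\le1/4$ fixed in advance. At split $j$, which creates $k_j$ groups, the analyst chooses their common level $a_j>0$ before seeing their displays. It may not exceed their parent's level. For a level $a$, let $c$ be the two-sided normal critical value, and put
$$\psi(a)=\sqrt e\,\{(1+\varepsilon^{-2})(c^2+3)\}^{3/2}e^{-c^2/2}.\tag{4}$$

**Theorem 3 (An error load that can be observed).** Let $d=1$ and assume Conditions 1 and 2.

(a) For the tests just described,
$$\mathrm{FWER}\le\mathbb E\Big[\psi(a_0)+\sum_j(k_j-1)\psi(a_j)\Big].$$

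(b) If $T_b\sim N(0,\sigma_b^2)$ in every null block, the same bound holds with no jitter and with $\psi(a)=1/\Psi(c^2)$.

In both cases $\psi(a)$ has order $a\log^2(1/a)$ as $a\to0$. Part (b) applies exactly to randomization tests: break ties at random so that each null block's $p$-value is uniform, and take its normal quantile.

**Corollary 2 (Branch pruning).** In either setting of Theorem 3, test depth by depth, and let $N_\ell$ nodes be reached at depth $\ell\ge1$. Before displaying them, choose a share $w_\ell>0$ and a level $a_\ell$ with $\psi(a_\ell)\le w_\ell\alpha/N_\ell$. If the levels never increase and $\sum_\ell w_\ell\le1$ always, then $\mathrm{FWER}\le\alpha$.

Indeed, the quantity inside the expectation is at most $\sum_\ell N_\ell\psi(a_\ell)\le\alpha$. Compared with the withdrawn schedule, this one counts the surviving nodes in place of their estimated path powers, and charges $\psi(a)$ for a test at level $a$.

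### 3.4 The logarithms are necessary

**Theorem 4 (Sharpness).** Fix $d$ and $0<\varepsilon\le1$. Let $a$ be sufficiently small and let $N\ge\log^2(1/a)$. In each case below, there are null blocks satisfying Condition 1 and a nested search with $K\le N$ that attain the stated error rate.

(a) In Theorem 1, with $L=1$: $\ \mathrm{FWER}\ge\min\{1/8,\ \kappa_d N\,\Gamma(a)\}$.

(b) In Theorem 1, with $d=L=1$, normal summaries and the ordinary $z$-test: $\ \mathrm{FWER}\ge\min\{1/8,\ \kappa Na\log^{3/2}(1/a)\}$.

(c) In either part of Theorem 3, with normal summaries and constant level $a$: $\ \mathrm{FWER}\ge\min\{1/8,\ \kappa Na\log^2(1/a)\}$.

Here $\kappa_d>0$ depends only on $d$, and $\kappa>0$ is absolute.

Part (a) shows that (1) has the right dependence on both $a$ and $\varepsilon$. Parts (b) and (c) show that testing at $\alpha/N$ can give an FWER of at least $1/8$ for large $N$, however small $\alpha$ is.

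## 4. An Example

Take normal summaries, $d=1$, $\alpha=0.05$ and a cap of $N=100$ final groups. With $\varepsilon=1$, a display is as precise as an estimate from half the sample. Table 1 gives the size of estimate needed for rejection, in full-sample standard errors.

**Table 1.** Critical values for 100 groups, calculated from the formulas above.

| Procedure | What the search sees | Critical value |
|---|---|---|
| Bonferroni, groups fixed in advance | nothing | 3.5 |
| Theorem 2, when the group's jitter is zero | sums at half precision | 4.0 |
| Theorem 3(b), all nodes tested | exact sums | 4.9 |
| Sample splitting, then Bonferroni | half the data | 4.9 |
| Theorem 1 | sums at half precision | 5.0 |

The second row solves $\mathbb P(|X|\ge z)/\mathbb E\Psi(X^2)=0.0005$ with $X\sim N(z/2,1/2)$. At this size, Theorem 2 closes more than half of the gap between sample splitting and preregistration. Theorem 1 overtakes sample splitting only for larger searches. As $N$ grows, its ratio to the first row tends to one, while that of sample splitting stays at $\sqrt2$.

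## 5. Limitations

**Access to the data.** Software or a data custodian must hide the raw data and the jitter of open groups. A split cannot be undone. Overlapping candidate splits can be compared only through the $d$ coordinates of the display, and the correction grows quickly with $d$.

**Small, fixed trees.** With a few dozen blocks and a hierarchy fixed by design, Hommel's procedure or the inheritance procedure will often be less conservative. Our lower bounds use searches that may split a group without rejecting it. We do not claim that the same logarithms are needed on a fixed tree under the stopping rule.

**Gates.** Theorem 1 allows any statistic in the tests, but only sums and closed groups may steer the search. It does not cover gating on an arbitrary nonlinear statistic of an open group.

## 6. Discussion

The evaluator of Section 1 can now proceed much as she wanted to. She registers the block summaries, the amount of jitter and caps on the numbers of groups and overlapping tests. She then follows the displays wherever they lead and tests the groups she finds on their complete data. Her correction depends on how many groups she created, with a logarithmic surcharge for having chosen them from the data.

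---

# Supplement

## A. Weights that Survive Splitting

**Intuition.** Lemma 1 controls $\Psi$ across one split of normal noise. Lemma 2 says that the search knows nothing about the inside of an open group beyond its display. Together they bound the total weight of the tested groups (Lemma 3). Lemma 4 shows that improbable displays have large weights.

### A.1 The function $\Psi$

**Lemma 1.** (i) For $\eta\sim N(0,I_d)$, $x\in\mathbb R^d$ and $0\le p\le1$,
$$\mathbb E\,\Psi\big(|\sqrt p\,x+\sqrt{1-p}\,\eta|^2\big)\le p\,\Psi(|x|^2)+1-p .$$

(ii) For $t\ge0$,
$$\{1+\Psi(t)\}e^{-t/2}\ge\gamma(t):=2(d/e)^{d/2}(t+d+1)^{-d/2-1}.$$

*Proof.* **Step 1: A differential inequality.** For $t>d$ we have $\Psi''=g/(2t)$ and $g'=g\,(t-d)/(2t)$. The function $4t\Psi''+2(d-t)\Psi'+2\Psi$ therefore has derivative $2g'+2(d-t)\Psi''=0$. Its limit as $t\downarrow d$ is $2$, and it vanishes for $t<d$. Hence
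$$4t\Psi''+2(d-t)\Psi'+2(\Psi-1)\le0\qquad(t\ne d).\tag{5}$$

**Step 2: Part (i).** Let $dU_r=-U_r\,dr+\sqrt2\,dB_r$ with $U_0=x$, where $B$ is Brownian motion in $\mathbb R^d$. Then $U_r$ has the law of $\sqrt p\,x+\sqrt{1-p}\,\eta$ with $p=e^{-2r}$. The process $|U_r|^2$ has drift $2(d-|U_r|^2)$ and quadratic variation rate $8|U_r|^2$.

Since $\Psi'$ is absolutely continuous, Itô's formula applies. By (5), $e^{2r}\{\Psi(|U_r|^2)-1\}$ is a local supermartingale. It is bounded below on bounded time intervals, so Fatou's lemma bounds its mean by $\Psi(|x|^2)-1$. This is (i) for $p>0$. Another use of Fatou's lemma gives $p=0$.

**Step 3: Part (ii).** On $[d,\infty)$ we have $g\ge1$ and $g'\le g/2$. Thus $\Psi'(t)=\int_d^t g(u)/(2u)\,du\ge\{g(t)-1\}/t$, and
$$t\Psi(t)\ge\int_d^t\{g(u)-1\}\,du\ge2g(t)-2-(t-d).$$
So $t(1+\Psi)\ge2g-1$, and therefore $(t+1)(1+\Psi)\ge2g$. This gives (ii) for $t\ge d$. For $t<d$,
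$$\gamma(t)\le2e^{-d/2}/(d+1)\le e^{-t/2}.\qquad\blacksquare$$

### A.2 What the search knows

Throughout Sections A and B we condition on the data and jitter of all affected blocks, and on the analyst's independent randomness. This leaves the law of the null blocks unchanged. Averaging at the end removes the conditioning.

Write $A^0$ for the set of null blocks in $A$. The values $Y(A)$ and $Y(A^0)$ now determine each other. The number of moves is bounded in terms of $n$ and $L$.

**Lemma 2.** Suppose $A$ is open after a given number of moves. Given the history, $(D_b,G_b)_{b\in A^0}$ has the conditional law that it would have, for a fixed set $A$, given $Y(A^0)$ alone.

*Proof.* Record only the type of each move and the groups involved. There are finitely many such records. Fix one that leaves $A$ open.

Every group displayed along it either contains $A$ or is disjoint from $A$, and every closed group is disjoint from $A$. So everything shown along this record is a function of $Y(A^0)$ and of the blocks outside $A$. The same is true of the event that the search follows the record. On that event the history includes $Y(A^0)$. The blocks outside $A$ are independent of those inside, and the claim follows. $\blacksquare$

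For a fixed group with $A^0\ne\emptyset$, define its standardized jitter and its *weight* by
$$G(A)=\frac{1}{s(A^0)}\sum_{b\in A^0}\sigma_bG_b,\qquad W(A)=\mathbb E\big[\Psi(|G(A)|^2)\mid Y(A^0)\big].$$
Put $W(A)=0$ if $A^0$ is empty. For a group chosen by the search, $W(A)$ means this same function evaluated at its display.

**Lemma 3.** The root has $\mathbb EW\le1$. When the search splits $A$ into $A_1,\dots,A_k$,
$$\mathbb E\Big[\sum_jW(A_j)\Bigm|\text{history}\Big]\le W(A)+k-1.\tag{6}$$
Moreover, $\mathbb E\sum W(A)\le L\,\mathbb E[K]$, where the sum runs over the ordered tests.

*Proof.* **Step 1: One split.** The bound at the root is Lemma 1(i) with $p=0$. For (6), Lemma 2 lets us treat the split as fixed and condition on $Y(A^0)$. We may assume $A^0\ne\emptyset$ and omit parts with no null block.

Put $p_j=s(A_j^0)^2/s(A^0)^2$, so that $\sum_jp_j=1$. Given $G(A)$ and all the $D_b$, the vector $G(A_j)$ is $N(\sqrt{p_j}\,G(A),(1-p_j)I_d)$. By Lemma 1(i),
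$$\mathbb E\Big[\sum_j\Psi(|G(A_j)|^2)\Bigm|G(A),(D_b)_b\Big]\le\Psi(|G(A)|^2)+k-1.$$
Now take expectations given $Y(A^0)$, which is a function of the conditioning variables. The right side becomes $W(A)+k-1$.

On the left, $Y(A^0)$ equals $Y(A_j^0)$ plus a term independent of the blocks in $A_j$. Hence
$$\mathbb E[\Psi(|G(A_j)|^2)\mid Y(A_j^0),Y(A^0)]=W(A_j),$$
and the tower property gives (6).

**Step 2: The whole search.** Say that a test has *rank* $\ell$ if exactly $\ell-1$ earlier tests involve its blocks. Those earlier tests concern groups that contain its group. Tests of equal rank therefore concern disjoint groups, and ranks are at most $L$.

Fix $\ell$, and call a group *frozen* once a test of rank $\ell$ is ordered for it. Let $M$ be the total weight of the frozen groups and of the current groups not contained in a frozen group. Ordering a test, closing a group, or splitting within a frozen group leaves $M$ unchanged. Any other split raises its conditional mean by at most $k-1$.

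The values $k-1$ sum to $K-1$ over all splits. So the final $M$ has mean at most $\mathbb E[K]$, and it dominates the total weight of the tests of rank $\ell$. Summing over $\ell$ completes the proof. $\blacksquare$

### A.3 Improbable displays have large weights

Fix a null group $A$ and a value $y$. Define
$$X=\frac{|y-T(A)|^2}{\varepsilon^2s(A)^2},\qquad h=\mathbb E\,e^{-X/2}\in(0,1].$$
Thus $h$ is proportional to the null density of the display at $y$. By Bayes' rule, any nonnegative function $f$ of the group's data satisfies
$$\mathbb E[f\mid Y(A)=y]=\mathbb E[f\,e^{-X/2}]/h.\tag{7}$$

**Lemma 4.** Under Condition 1, when $Y(A)=y$ we have $\{1+W(A)\}/2\ge1/\Gamma(h)$.

*Proof.* Subtracting $\mathbb ET(A)$ from both $T(A)$ and $y$, we may assume that $T(A)$ has mean zero. Write $s=s(A)$.

For every $\theta$, completing the square gives
$$-X/2\le-\langle\theta,y-T(A)\rangle+\varepsilon^2s^2|\theta|^2/2.$$
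Exponentiate, apply Condition 1 and optimize over $\theta$. This yields $h\le\exp[-|y|^2/\{2(1+\varepsilon^2)s^2\}]$.

Condition 1 also gives $\mathbb E|T(A)|^2\le ds^2$. Therefore
$$\mathbb EX+d+1\le\frac{2(1+\varepsilon^2)\log(1/h)+d}{\varepsilon^2}+d+1\le(1+\varepsilon^{-2})\{2\log(1/h)+d+2\}.$$

When $Y(A)=y$ we have $|G(A)|^2=X$. The function $\gamma$ is convex and decreasing. So (7), Lemma 1(ii) and Jensen's inequality give
$$1+W(A)=\frac{\mathbb E[\{1+\Psi(X)\}e^{-X/2}]}{h}\ge\frac{\gamma(\mathbb EX)}{h}\ge\frac{2}{\Gamma(h)}.\qquad\blacksquare$$

## B. Strong FWER Control

We use two properties of (1): $\Gamma(a)/a$ is decreasing, and $\Gamma(a)$ is increasing. For the second, put $u=\log(1/a)$. The derivative of $\log\Gamma$ with respect to $u$ is $-1+(d+2)/(2u+d+2)\le0$.

**Proof of Theorem 1.** Consider a test ordered for a null group $A$. By Lemma 2, (7) and Condition 3, its rejection probability given the history at that move is at most $\min(1,a/h)$. Moreover,
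$$\min(1,a/h)\le\frac{\Gamma(a)}{\Gamma(h)}\le\Gamma(a)\,\frac{1+W(A)}2 .$$
The first inequality uses the monotonicity of $\Gamma$ when $h\le a$, and that of $\Gamma(a)/a$ when $h>a$. The second is Lemma 4.

There are at most $K$ tests of each rank, and hence at most $LK$ tests. Summing over moves and using Lemma 3,
$$\mathbb E[V]\le\Gamma(a)\,\frac{L\,\mathbb E[K]+L\,\mathbb E[K]}2.\qquad\blacksquare$$

**Proof of Corollary 1.** Treat every block as null in the preceding proof, and replace rejection by the event that the interval misses its target. $\blacksquare$

**Proof of Theorem 2.** For a null group, divide the numerator and denominator of (3) by $h$. By (7), the denominator becomes $W(A)$, and the numerator becomes the $p$-value of $S$ conditional on $Y(A)$. Lemma 2 then gives $\mathbb P\{q(A)\le a\mid\text{history}\}\le aW(A)$. Sum over tests and apply Lemma 3. Lemmas 1–3 do not use the tail bound. $\blacksquare$

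Below, $Q$ denotes the standard normal upper tail.

**Proof of Theorem 3.**

**Step 1: A false rejection requires a large weight.** For part (a), put $U(A)=\{1+W(A)\}/2$ and $H(v)=Q(\sqrt{2\log(1/v)})$. The derivative $H'(v)=\{4\pi\log(1/v)\}^{-1/2}$ is positive and increasing, so $H$ is increasing and convex.

For a null group, each tail probability of the display at $y$ is at least
$$\mathbb EQ(\sqrt X)=\mathbb EH(e^{-X/2})\ge H(h).$$
If $p(A)\le a$, then $H(h)\le a/2=H(e^{-c^2/2})$, so $h\le e^{-c^2/2}$. Since $\psi(a)=\Gamma(e^{-c^2/2})$, Lemma 4 gives $\psi(a)U(A)\ge1$.

For part (b), let $T_b/\sigma_b$ play the role of $G_b$ in null blocks. Lemmas 2 and 3 then apply as if the summaries were zero and $\varepsilon=1$, with $W(A)=\Psi(G(A)^2)$. Put $U=W$. A false rejection means $|G(A)|\ge c$, and again $\psi(a)U(A)\ge1$.

**Step 2: Stop at the first error.** In both cases $U$ satisfies (6) and has mean at most one at the root. Let $a(A)$ be the level of $A$, and let $M$ be the sum of $\psi(a(A))U(A)$ over the current partition.

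The function $\psi$ is increasing, and levels do not rise from parent to child. So split $j$ raises the conditional mean of $M$ by at most $(k_j-1)\psi(a_j)$.

Stop at the first false rejection, or at the end of the search if there is none. The mean of the stopped $M$ is at most the claimed bound. By Step 1, the stopped $M$ is at least one whenever an error occurs. $\blacksquare$

## C. Sharpness

**Intuition.** A large value in a small group leaves a faint trace in the groups that contain it. The search follows these traces by halving and abandons most leads at once. Each display then screens many candidates. The halving resembles compressive binary search (Davenport and Arias-Castro 2012). The extra factor from overlapping segments is familiar from scan statistics (Siegmund and Venkatraman 1995).

A *trial* splits a fresh set of null blocks from a reserve and searches within that set, using only its displays. Its *cost* is the number of binary splits it uses, including the first.

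**Lemma 5.** Let $N\ge16$. Suppose a trial always costs at most $N/4$, has mean cost at most $2$, and makes a false rejection with probability $\beta$. Then some nested search with $K\le N$ has $\mathrm{FWER}\ge\min(1/8,N\beta/64)$.

*Proof.* Prepare $M=\lfloor N/16\rfloor\ge N/32$ independent trials and one spare block. Run the trials in order, starting one only if the cost so far is at most $N/2$. Then $K\le1+3N/4\le N$.

By Markov's inequality, the trials before the $i$th cost more than $N/2$ with probability at most $1/4$. So trial $i$ is run and is the first to err with probability at least $\beta\{3/4-(i-1)\beta\}$. This is at least $\beta/2$ for at least $\min\{M,1/(4\beta)\}$ indices, and the events are disjoint. $\blacksquare$

### C.1 Proof of Theorem 4(a)

**Step 1: The blocks.** Put $R^2=\frac12\log(1/a)$. Let $\mathcal X$ be the set of points of the lattice $4\varepsilon\sqrt d\,\mathbb Z^d$ with $R/2\le|x|\le R$. For small $a$, its size $m$ is within constant factors, depending on $d$, of $(R/\varepsilon)^d$. Also $ma\le\sqrt a=e^{-R^2}$.

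Let $T_b$ equal each point of $\mathcal X$ with probability $a$, and zero otherwise. Using symmetry, $R^{2k}\le k!\,e^{R^2}$ and $(2k)!\ge2^k(k!)^2$, we obtain
$$\mathbb Ee^{\langle\theta,T_b\rangle}\le1+e^{-R^2}\sum_{k\ge1}\frac{(R|\theta|)^{2k}}{(2k)!}\le e^{|\theta|^2/2}.$$
So Condition 1 holds with $\sigma_b=1$.

**Step 2: The trial.** Let $J$ be the largest integer with $2^J\le R^2/(128d\varepsilon^2)$, and take $2^J$ blocks. Halve each reached group that has at least two blocks and a display of length at least $R/4$.

On reaching a single block, find a point $x\in\mathcal X$ nearest its display, and order the test that rejects when $T_b=x$. This test has level $a$. The cost is at most $2^J$, which is at most $N/4$ for small $a$.

**Step 3: Mean cost.** There are $2^j$ possible groups after $j$ halvings. The total jitter added to such a group has length at least $R/4$ with probability at most $\mathbb P(\chi_d^2\ge8d\,2^j)$. A group without such jitter is halved only if it contains a nonzero summary.

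Since $\sum_{j\ge0}2^j\mathbf 1\{x\ge2^j\}\le2x$ for $x\ge0$, the mean cost is at most $1+\frac14+J2^Jma$. This is at most $2$ for small $a$.

**Step 4: Errors.** For small $a$, exactly one summary is nonzero with probability at least $2^Jma/2$. Condition on this event.

By Markov's inequality, jitter stops the descent to that block with probability at most $\sum_j2^{-j}/8\le1/4$. The nearest point is wrong only if $|G_b|\ge2\sqrt d$, which has probability at most $1/4$.

Hence $\beta\ge2^Jma/4$. This is at least a constant, depending only on $d$, times $a(R/\varepsilon)^{d+2}$, which has the order of $\Gamma(a)$. Lemma 5 completes the proof. $\blacksquare$

### C.2 Proof of Theorem 4(b) and (c)

Let the $T_b$ be standard normal, with $\sigma_b=1$. Standardize the displays as $\xi(A)=Y(A)/\sqrt{(1+\varepsilon^2)|A|}$, taking $\varepsilon=0$ for Theorem 3(b). We use the facts that, for $x\ge0$, $Q(x)\le\frac12e^{-x^2/2}$ and $Q(x)e^{x^2/2}$ is decreasing.

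**Step 1: The trial.** Fix a large target $z$. Put $m=\lfloor z^2/16\rfloor$, and let $J$ be the largest integer with $2^J\le z^2/32$. Take $2^J$ *cells*, each containing $2m$ ordered blocks. Set $t_r=z\,2^{-(r+3)/2}$.

Halve a reached group of $2^r$ cells, $r\ge1$, if its $\xi$ exceeds $t_r$. If a reached cell has $\xi>t_0$, split off its last blocks one at a time until $m+1$ remain. Stop the trial at the first display with $\xi\ge z$.

The cost is at most $B:=2^Jm$, and $z^4/2048\le B\le z^4/512$. Since $t_{J-j}^2\ge4\cdot2^j$,
$$\sum_{j=0}^J2^jQ(t_{J-j})\le\tfrac12\sum_{j\ge0}2^je^{-2^{j+1}}<0.1.\tag{8}$$
The mean cost is thus at most $1.1+BQ(t_0)$, which is at most $2$ for large $z$.

**Step 2: First moment.** A *segment* consists of the first $i$ blocks of a cell, where $m<i\le2m$. There are $B$ segments. Let $Z$ count the segments with $\xi\ge z$ for which the containing group of $2^r$ cells has $\xi>t_r$ for every $0\le r\le J$. If $Z>0$, the trial finds a display with $\xi\ge z$.

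A segment has correlation at least $2^{-(r+1)/2}$ with its containing group of $2^r$ cells. Given any segment value of at least $z$, that group's $\xi$ is normal with mean at least $2t_r$ and variance at most one. It fails its threshold with probability at most $Q(t_r)$. By (8), $\mathbb EZ\ge BQ(z)/2$.

**Step 3: Second moment.** Segments in different cells are independent. Segments of lengths $i<j$ in one cell have correlation $\rho=\sqrt{i/j}$, with $1-\rho\ge(j-i)/(4m)$. If both reach $z$, their sum reaches $2z$. This has probability
$$Q\big(z\sqrt{2/(1+\rho)}\big)\le Q(z)e^{-z^2(1-\rho)/4}\le Q(z)e^{-(j-i)}.$$
Hence $\mathbb EZ^2\le3BQ(z)+\{BQ(z)\}^2\le4BQ(z)$ for large $z$. By Cauchy–Schwarz,
$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{BQ(z)}{16}\ge2^{-15}z^4Q(z).\tag{9}$$

**Step 4: Part (c).** Take $z=c$, where $Q(c)=a/2$. A display with $\xi\ge c$ is a false rejection. Since $c^2\sim2\log(1/a)$, (9) gives $\beta$ at least a constant times $a\log^2(1/a)$. Also $c^2\le2\log(1/a)$, so the cost is at most $N/4$. Apply Lemma 5.

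**Step 5: Part (b).** Put $\lambda=(1+\varepsilon^2)^{-1/2}\ge1/\sqrt2$, and take $z=\lambda c$. If the trial stops at a group $A$ with $\xi(A)\ge z$, order the two-sided $z$-test of $A$.

By Lemma 2, $T(A)/\sqrt{|A|}$ is conditionally $N(\lambda\xi(A),1-\lambda^2)$. It exceeds $c$ with probability at least
$$Q\big(c\sqrt{1-\lambda^2}\big)\ge Q(c)\,e^{z^2/2}.$$
For large $z$, $Q(z)e^{z^2/2}\ge1/(3z)$. Multiplying by (9) shows that $\beta$ is at least a constant times $z^3Q(c)$, which has order $a\log^{3/2}(1/a)$. Lemma 5 again completes the proof. $\blacksquare$
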